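# Probabilistic Factorial Design for Learning Juntas with Logarithmically Many Dosages

Claude

*Autonomous unpublished manuscript*

## Abstract

A *$k$-junta* is a binary outcome that depends on at most $k$ out of $p$ treatments. When every treatment is applied independently with probability $1/2$, the best known algorithms need $p^{\Omega(k)}$ time to identify it. Arpe and Mossel showed that the exponent becomes constant given data from $k$ different probabilities, or *dosages*, leaving open whether $o(k)$ dosages suffice. We settle this by treating the dosages as design variables, as in probabilistic factorial design. We give $\lceil\log_2k\rceil$ explicit dosages in $(1/4,3/4)$ from which every $k$-junta is learned in time $2^{O(k)}p\log p$. We prove that statistical query algorithms of polynomial cost need $\Omega(\log k)$ dosages, however these are chosen. For $T$ dosages bounded away from $0$ and $1$, we determine the optimal statistical query cost up to a constant in the exponent. We also show that such algorithms need $\Omega(k)$ well-separated dosages if an adversary picks them, and that a dosage can hide all main effects of a nonconstant junta exactly when it is an algebraic number.

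## 1 Introduction

Screening experiments often involve many candidate treatments, of which few affect the outcome. The simplest way to find these is to look for main effects. This can fail completely. If the outcome is the parity of $k$ treatments, each applied with probability $1/2$, then it is independent of any $k-1$ of them. Avoiding a search through all $k$-subsets is the junta problem of learning theory (Mossel et al., 2004).

An interaction that is hidden at one dosage may show at another. Arpe and Mossel (2010) observed that the mean outcome is a polynomial of degree at most $k$ in the dosage, whose derivative is the sum of the main effects. Hence one of any $k$ dosages reveals a main effect. Their work leaves open whether $o(k)$ dosages allow learning in time $\mathrm{poly}(p,2^k)$. It also leaves open which dosages are *critical*, meaning that they hide all main effects of some nonconstant junta.

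Our starting point is the probabilistic factorial design of Shyamal, Zhang and Uhler (2025). There the experimenter chooses the dosages of several rounds so that the low-order Fourier coefficients of the outcome are as easy to estimate as possible. We pose the same optimization for juntas, and the answer turns out to be arithmetic. A very small dosage hides no junta, but it produces large combinations too rarely for efficient learning. We therefore run the experiment at its *Galois conjugates*, which can all be placed near $1/2$.

**Contributions.**

- We construct $\lceil\log_2k\rceil$ dosages from which every $k$-junta is learned in time $2^{O(k)}p\log p$ (Section 4.2).
- We prove a matching lower bound for statistical query algorithms (Section 4.3). For $T$ dosages bounded away from $0$ and $1$, the logarithm of the optimal cost is
$$\Theta\Big(\log p+k+\frac kT\log\min\{k,\log p\}\Big).$$
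- We treat unrestricted, narrowly confined and adversarial dosages, and we characterize the critical dosages (Section 5).

## 2 Related Works

**Probabilistic factorial design.** Shyamal et al. (2025) study real outcomes with bounded-order interactions and show that the half dosage nearly minimizes the mean squared error. We use their multi-round framework with a different objective, the computational cost of finding the relevant treatments.

**Learning juntas.** At the half dosage, Valiant (2015) achieves time about $p^{0.6k}$. From $T\le k$ dosages separated by $\gamma$, Arpe and Mossel (2010) achieve $p^{k/T}\mathrm{poly}(p,2^k,\gamma^{-k})$. They also note, non-constructively, that for each $k$ only finitely many dosages are critical. Hellerstein et al. (2009) find a relevant variable from about $k$ equally spaced dosages. If every treatment receives its own randomly perturbed dosage, one round succeeds with high probability for each fixed target (Kalai et al., 2009). As in Arpe and Mossel's model, our treatments share one dosage per round, and one design must serve all targets.

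**Tools.** The statistical query model is due to Kearns (1998), and our reduction to it follows the Fourier argument of Blum et al. (1994). The upper bound uses Liouville's resultant inequality and inclusion–exclusion under limited independence (Even et al., 1992). The hard juntas use von Neumann's (1951) unbiasing and the resilient linear maps of Chor et al. (1985).

## 3 Setup and Model

### 3.1 Design Setup

A *design* is a list $\mathbf d=(d_1,\dots,d_T)$ fixed in advance. In round $t$, each unit receives $x\in\{0,1\}^p$ with independent Bernoulli$(d_t)$ coordinates, and we observe $(x,y)$ with $y=f(x)$. Here $f:\{0,1\}^p\to\{0,1\}$ is an unknown $k$-junta. Logarithms are in base two.

A *statistical query* names a round and a function $\psi(x,y)\in[-1,1]$. It is answered by the mean of $\psi$ in that round, up to an adversarial error called the tolerance. A learner has *cost* $M$ if it makes at most $M$ queries of tolerance $1/M$ and identifies every $k$-junta with probability at least $2/3$.

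### 3.2 Outcome Model

For $d\in(0,1)$ let $\sigma=\sqrt{d(1-d)}$. The functions $\phi_S(x)=\prod_{i\in S}(x_i-d)/\sigma$ are orthonormal at dosage $d$. Write
$$f(x)=\sum_S\beta_S(d)\phi_S(x)=\sum_S\Delta_S(d)\prod_{i\in S}(x_i-d),\qquad \beta_S=\sigma^{|S|}\Delta_S.\tag{1}$$
Each $\Delta_S$ is a polynomial in $d$ with integer coefficients (Appendix A). We measure the signal of order at most $s$ by
$$\Gamma_s(f,d)=\max_{1\le|S|\le s}|\beta_S(d)|,\qquad \Gamma_{k,s}(\mathbf d)=\min_f\max_t\Gamma_s(f,d_t).$$
The minimum runs over nonconstant $k$-juntas, and $\Gamma_0=0$.

## 4 Optimal Experimental Design

We first relate the cost of learning to $\Gamma_{k,s}$ and then optimize this quantity over designs. Complete proofs are in Appendix B.

### 4.1 Estimator

Suppose that $\mathbf d\in[\delta,1-\delta]^T$ and $\Gamma_{k,s}(\mathbf d)\ge\gamma>0$. We use the usual procedure of conditioning on the treatments found so far (Mossel et al., 2004).

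**Algorithm 1.** Set $R=\emptyset$. All estimates have tolerance $\tau=\delta^k\gamma/3$.

1. For every round $t$, every $a\in\{0,1\}^R$ and every $S\subseteq[p]\setminus R$ with $1\le|S|\le s$, estimate $\mathbb E_{d_t}\big[y\,\mathbf 1\{x_R=a\}\prod_{i\in S}(x_i-d_t)\big]$.
2. If some estimate exceeds $\tau$ in absolute value, add its set $S$ to $R$ and return to step 1.
3. Output the function of $x_R$ that is $1$ at $a$ exactly when the estimate of $\mathbb E_{d_1}[y\,\mathbf 1\{x_R=a\}]$ exceeds $\tau$.

**Lemma 4.1.**

*(a) Under these assumptions, Algorithm 1 identifies $f$. Its cost and running time are polynomial in $T,p^s,\delta^{-k},\gamma^{-1}$.*

*(b) Let $p\ge6k$, $s\ge0$ and $\mathbf d\in(0,1)^T$. If $\Gamma_{k,s}(\mathbf d)\le\gamma$, every learner has cost at least*
$$\min\Big\{\frac{2^{-k/2}}{4\gamma},\ \frac12\Big(\frac pk\Big)^{(s+1)/3}\Big\}.$$

### 4.2 Conjugate Dosages

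Let $\mathrm{Ch}_T$ be the Chebyshev polynomial of degree $T$. For $1\le s\le k$, put $\nu=\lceil\log(k/s)\rceil+2$ and
$$Q(z)=3\cdot2^\nu z\,\mathrm{Ch}_T(2-4z)-1.\tag{2}$$

**Theorem 4.2.** *The polynomial $Q$ has exactly $T$ roots in $(1/4,3/4)$. The design formed by these roots satisfies*
$$\Gamma_{k,s}(\mathbf d)\ge2^{-10k}(k/s)^{-k/T}.$$

*Proof sketch.* The remaining root $d_0$ is so small that some low-order $\Delta_S(d_0)$ must be nonzero. Since $Q$ is irreducible, the resultant of $Q$ and $\Delta_S$ is a nonzero integer. So $\Delta_S$ cannot be very small at all the other roots. ∎

**Corollary 4.3.** *Let $k\ge2$, $s=1$ and $T=\lceil\log k\rceil$. This design identifies every $k$-junta with probability at least $2/3$, using $2^{O(k)}\log p$ units and time $2^{O(k)}p\log p$.*

### 4.3 Optimality

No design does substantially better.

**Theorem 4.4.** *For every $\delta\in(0,1/2)$ there are $c,C>0$ with the following property. If $s\ge1$ and $k/s\ge2^{CT}$, then every $\mathbf d\in[\delta,1-\delta]^T$ satisfies*
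$$\Gamma_{k,s}(\mathbf d)\le(k/s)^{-ck/T}.$$
*The bound is witnessed by a junta whose mean lies in $[1/16,5/8]$ in every round.*

*Proof sketch.* Pair up the treatments and let the outcome be $1$ on a fraction $u_r$ of the inputs with $r$ unequal pairs. The low-order coefficients are then controlled by a univariate polynomial $V$, which must nearly vanish at $T$ given points. The pigeonhole principle produces such polynomials, but it does not keep $u_r\ge0$.

We apply it twice. One polynomial has small coefficients, and hence no small roots. The other has small degree. Their greatest common divisor $G$ has both properties, which lets us raise $u_r$ from zero by a multiple of a power of $G$. We cancel what remains at larger $r$, where $u_r$ can be adjusted finely, by rounding a Bézout identity. ∎

**Corollary 4.5.** *Fix $\delta\in(0,1/4]$. Let $p$ be large, $2\le k\le\sqrt p$, $T\le k$ and $\Lambda=\min\{k,\log p\}$. The least cost $M^*$ over all designs in $[\delta,1-\delta]^T$ satisfies*
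$$\log M^*=\Theta\Big(\log p+k+\frac{k\log\Lambda}T\Big).$$
*The upper bound also holds for running time.*

For $k=\lfloor\log p\rfloor$, the optimal cost is therefore $p^{\Theta(1+(\log k)/T)}$. The earlier upper bound had exponent at least $k/T$.

## 5 Extensions

We now vary the rules by which dosages are chosen. Proofs are in Appendix C.

### 5.1 Unrestricted Dosages

Dosages close to $0$ or $1$ do not reduce the order of the number of rounds.

**Theorem 5.1.** *For every $A\ge1$ there is $c_A>0$ such that, for large $p$ and $k=\lfloor\log p\rfloor$, every design in $[0,1]^T$ admitting a learner of cost $p^A$ has $T\ge c_A\log k$.*

### 5.2 Limited Range and Precision

**Theorem 5.2.** *Every fixed open subinterval of $(0,1)$ contains a design with $\Gamma_{k,s}(\mathbf d)\ge2^{-O(k)}(k/s)^{-k/T}$. Its dosages can be taken to have $O(k+\frac kT\log\frac ks)$ binary digits.*

### 5.3 Adversarial Dosages

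Arpe and Mossel's algorithm accepts arbitrary separated dosages. In that setting their exponent $k/T$ has the right order, and $o(k)$ dosages do not suffice for statistical query learning. The gain in Corollary 4.3 thus comes from choosing the design.

**Theorem 5.3.** *For every $T$ there are $T$ dosages in $(1/4,3/4)$, pairwise at least $1/(4T)$ apart, with the following property. For $40T\le k\le p/6$, every learner has cost at least $\frac12(p/k)^{\lfloor k/(40T)\rfloor/3}$.*

### 5.4 Critical Dosages

**Theorem 5.4.** *A dosage in $(0,1)$ is critical if and only if it is algebraic. Moreover, for every finite list $\mathbf d$ of algebraic dosages in $(0,1)$ there is $c>0$ with $\Gamma_{k,\lfloor ck\rfloor}(\mathbf d)=0$ for all $k$.*

## 6 Example

Take $k=4$ and $s=T=1$. Then $Q(z)=-192z^2+96z-1$, with roots $\frac14\mp\frac{\sqrt{33}}{24}$, that is, $d_0\approx0.011$ and $d_1\approx0.489$. An experiment at $d_1$ shows a main effect for every nonconstant $4$-junta.

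For the parity of four treatments, $\Delta_{\{i\}}(d)=(1-2d)^3$, which vanishes at the half dosage. At our roots, $\Delta_{\{i\}}(d_0)\Delta_{\{i\}}(d_1)=48^{-3}$. With $T$ rounds, the smallness of such a product is shared among $T$ dosages. This is the source of the exponent $k/T$.

## 7 Discussion

The number of dosages needed to learn $k$-juntas at statistical query cost $\mathrm{poly}(p,2^k)$, uniformly in $p$, is $\Theta(\log k)$. An explicit design and a main-effects algorithm attain it.

**Limitations and Future Work.** The upper bounds are unconditional, while the lower bounds on cost concern statistical query algorithms. They also assume that the design is fixed in advance, so the active setting remains open. The design relies on binary outcomes and on dosages accurate to $O(k)$ bits, which limits its practical use to small $k$.

## A Proofs for Section 3

**Lemma A.1.** *For a $k$-junta, $\Delta_S$ is an integer polynomial of degree at most $k$, and $|\Delta_S|\le2^{|S|}$ on $[0,1]$. It is zero unless every member of $S$ is relevant. For any real function $f$ on the cube, $F(d)=\mathbb E_df$ satisfies*
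$$F^{(j)}(d)/j!=\sum_{|S|=j}\Delta_S(d).\tag{3}$$

*Proof.* Equation (1) is the Taylor expansion of the multilinear extension of $f$ at $(d,\dots,d)$. For a junta, this extension has integer coefficients and involves only relevant variables. Its derivative $\Delta_S(d)$ is the mean of an alternating sum of $2^{|S|}$ values of $f$. Restricting the expansion to the diagonal gives (3), which is Arpe and Mossel's form of Russo's formula. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

(a) The mean in step 1 equals $\mathbb P(x_R=a)\,\sigma^{|S|}$ times the coefficient $\beta_S(d_t)$ of the restriction of $f$ to $x_R=a$. It is zero unless $S$ consists of relevant treatments, so only these enter $R$.

If some restriction is nonconstant, one of the means has absolute value at least $\delta^{|R|+|S|}\gamma\ge3\tau$, and $R$ grows. After at most $k+1$ passes, all restrictions are constant. The means in step 3 are then either $0$ or at least $\delta^k\ge3\tau$, so the output is correct.

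There are $O(k2^kTp^s)$ queries. By Hoeffding's inequality, a fresh batch of $O(\tau^{-2}\log(k2^kTp^s))$ units per round and pass answers all of them, with overall probability at least $2/3$.

(b) Let $g$ be a nonconstant function of $k$ bits with $\Gamma_s(g,d_t)\le\gamma$ for all $t$. Put $f=g(x_I)$, where $I$ is a uniformly random tuple of $k$ distinct coordinates. Suppose that the cost $M$ is below the stated bound.

The *reference answer* to a query is its mean when $y$ is independent of $x$ and has mean $\mathbb E_{d_t}g$. The true answer differs from it by $\mathbb E[h\,(f-\mathbb Ef)]$, where $h(x)=\psi(x,1)-\psi(x,0)$ and $|h|\le2$. Expand in the basis $\phi_S$.

By Cauchy–Schwarz, the orders $1,\dots,s$ contribute at most $2\cdot2^{k/2}\gamma\le1/(2M)$. The square of the remaining contribution is at most
$$\frac14\sum_{S\subseteq I,\ |S|>s}\hat h(S)^2,$$
whose mean over $I$ is at most $(k/p)^{s+1}$. By Markov's inequality, the reference answer is invalid with probability at most $4M^2(k/p)^{s+1}$.

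Give the reference answer whenever it is valid. Except with probability $4M^3(k/p)^{s+1}<1/2$, the learner then follows a run that does not depend on $I$. A fixed output equals $f$ with probability at most $k/p\le1/6$, since it must have a relevant variable and that variable must lie in $I$. The success probability is thus below $2/3$, a contradiction. ∎

### B.2 Proof of Theorem 4.2 and Corollary 4.3

**Lemma B.1.** *If $f$ is a nonconstant $k$-junta, $1\le s\le k$ and $0<d\le s/(8k)$, then $\Gamma_s(f,d)>0$.*

*Proof.* Replacing $f$ by $1-f$ if necessary, assume $f(0)=0$. Restrict attention to $k$ coordinates that include the relevant ones.

If $\Gamma_s(f,d)=0$, conditioning on $f=1$ preserves the mean of every monomial of degree at most $s$. By the Bonferroni inequalities, it then changes $\mathbb P(x=0)$ by at most $\binom ksd^s\le(e/8)^s$. But it lowers this probability from $(1-d)^k\ge e^{-s/4}$ to zero, a contradiction. ∎

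*Proof of Theorem 4.2.* The function $\mathrm{Ch}_T(2-4z)$ alternates between $1$ and $-1$ at $T+1$ points of $[1/4,3/4]$, and $3\cdot2^\nu z\ge3$ on this interval. So $Q$ has $T$ roots $d_1,\dots,d_T$ in its interior.

On $[0,1/4]$ we have $\mathrm{Ch}_T(2-4z)\ge1$. Hence $Q(0)<0\le Q(2^{-\nu}/3)$, and the last root satisfies $0<d_0\le s/(12k)$.

The leading coefficient of $Q$ has absolute value $a=3\cdot2^{\nu+3T-1}$, which is not divisible by $9$. The constant term is $-1$, and all other coefficients are divisible by $3$. Eisenstein's criterion for the reversed polynomial shows that $Q$ is irreducible.

Let $f$ be a nonconstant $k$-junta. By Lemma B.1, $\Delta_S(d_0)\ne0$ for some $1\le|S|\le s$. So $Q$ and $\Delta_S$ are coprime, and their resultant is a nonzero integer. Therefore
$$1\le a^k\prod_{t=0}^T|\Delta_S(d_t)|\le(2a)^k\Big(\max_{t\ge1}|\Delta_S(d_t)|\Big)^T.$$
We have $2a\le2^{3T+5}k/s\le2^{8T}k/s$, and $\sigma^{|S|}\ge4^{-k}$ at each $d_t$ with $t\ge1$. The bound follows. ∎

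For $s=1$ and $T=\lceil\log k\rceil$, the theorem gives $\gamma=2^{-11k}$. Corollary 4.3 follows from the counts of queries and units in Section B.1.

### B.3 Building Juntas from Polynomials

Put $N=\lfloor k/2\rfloor-1$ and $\omega_r=\binom Nr$. Write a real polynomial of degree at most $N$ as
$$V(\xi)=\sum_{r=0}^Nv_r\omega_r\xi^r,\qquad\|V\|_*=\sum_r|v_r|.$$
Call $V$ *dyadic* if $2^{\lfloor r/4\rfloor}v_r\in\mathbb Z$ for every $r$. To a dosage $d$ we associate
$$q(d)=2d(1-d)\le\tfrac12,\qquad\xi(d)=\frac{q(d)}{1-q(d)}\le1.$$

**Lemma B.2.** *Let $V$ be dyadic with lowest term $\lambda\omega_{r_0}\xi^{r_0}$. Suppose that $r_0\ge10s$, $\lambda\in[1/4,1/2]$ and $\|V-\lambda\omega_{r_0}\xi^{r_0}\|_*\le1/8$. Then there is a nonconstant $k$-junta $f$ such that, for all $d\in(0,1)$,*
$$\Gamma_s(f,d)\le4^N\max_{0\le i<s}\frac{|V^{(i)}(\xi(d))|}{i!},\qquad \tfrac18\,\mathbb P\big(\mathrm{Bin}(N+1,q(d))>r_0\big)\le\mathbb E_df\le\tfrac58.$$

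*Proof.* Let $u_r=\sum_{j<r}v_j$ for $0\le r\le N+1$. Then $u_r=0$ for $r\le r_0$. For $r>r_0$, it is a multiple of $2^{-\lfloor r/4\rfloor}$ in $[1/8,5/8]$.

For each $r>r_0$, choose a matrix $M_r\in\mathbb F_2^{\lfloor r/4\rfloor\times r}$ in which every nontrivial combination of rows has weight greater than $s$. It exists because a random matrix fails with probability at most $2^{r/4}2^{(H(0.1)-1)r}<1$, where $H$ is the binary entropy. If at most $s$ entries of $w$ are fixed and the others are uniform, then $M_rw$ is uniform. Choose $A_r\subseteq\mathbb F_2^{\lfloor r/4\rfloor}$ of density $u_r$.

Group $2N+2$ treatments into pairs. Let $z_i$ indicate that the bits of pair $i$ differ, let $r=\sum_iz_i$, and let $w\in\mathbb F_2^r$ list the first bits of the unequal pairs. Define
$$f(x)=\mathbf 1\{r>r_0\text{ and }M_rw\in A_r\}.$$
The $z_i$ are independent Bernoulli$(q_0)$ variables, where $q_0=q(d)$. Given $z$ and the values of any $s$ pairs, the remaining entries of $w$ are uniform, so $f$ has conditional mean $u_r$. This proves the bounds on $\mathbb E_df$, and hence that $f$ is nonconstant. It also shows that $f$ and $u_{r(x)}$ have the same $\beta_S$ for $|S|\le s$.

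By symmetry, $u_{r(x)}=\sum_Ie_{|I|}\prod_{i\in I}(z_i-q_0)$ for some numbers $e_j$. If $S$ meets exactly the pairs in $I$, only the term $I$ contributes to $\beta_S$. Thus $\Gamma_s(f,d)\le\max_{1\le j\le s}|e_j|$.

Let $U(q)=\mathbb E\,u_{\mathrm{Bin}(N+1,q)}$, and let $c_i$ be the Taylor coefficients of $V$ at $\xi(d)$. Then
$$\frac{U'(q)}{N+1}=(1-q)^NV\Big(\frac q{1-q}\Big)=\sum_{i=0}^Nc_i\,\frac{(q-q_0)^i(1-q)^{N-i}}{(1-q_0)^i}.$$
By (3), the coefficient of $(q-q_0)^{j-1}$ on the left is $\binom N{j-1}e_j$. On the right, its absolute value is at most $\sum_{i<j}|c_i|2^i2^{N-i}$. Since $s\le2^N$, the claim follows. ∎

**Lemma B.3.** *If $\ell\ge1$ and $r+\ell\le N$, there is a positive integer $L(r,\ell)\le(9N/\ell)^\ell$ such that $\omega_{r+j}$ divides $L(r,\ell)\,\omega_r$ for $0\le j\le\ell$.*

*Proof.* Take $L(r,\ell)=\binom{N-r}\ell\operatorname{lcm}(1,\dots,\ell)$. We have
$$\omega_{r+j}\binom{r+j}j\binom{N-r-j}{\ell-j}=\omega_r\binom{N-r}\ell\binom\ell j.$$
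By Kummer's theorem, $\binom\ell j$ divides $\operatorname{lcm}(1,\dots,\ell)$, which is less than $3^\ell$ (Hanson, 1972). ∎

**Lemma B.4.** *Let $A$ be a real polynomial of degree at most $\ell$, with $A(0)=1$ and no complex root of modulus below $1/B$. For every integer $h\ge\ell$, it has a multiple*
$$E=1+\sum_{j=h}^{h+\ell-1}E_j\xi^j\qquad\text{with }|E_j|\le(8B)^j.$$
*If $A(a\xi)\in\mathbb Z[\xi]$, then $E(a\xi)\in\mathbb Z[\xi]$.*

*Proof.* Multiply $A$ by the power series $1/A$, truncated to degrees below $h$. Both factors are dominated coefficientwise by $(1-B\xi)^{-\ell}$. Hence $|E_j|\le2^{2\ell+j}B^j\le(8B)^j$ for $j\ge\ell$. The last claim holds because an integer series with constant term $1$ has an integer inverse. ∎

From now on, let
$$b=\big\lfloor\tfrac14\log(k/s)\big\rfloor,\qquad B=2^b,\qquad r_0=sB.$$
Thus $B^4\le k/s<16B^4$.

**Lemma B.5.** *Suppose that $b$ exceeds a sufficiently large absolute constant. Let $G\in\mathbb Z[\xi]$ have degree at most $b$, satisfy $1\le|G(0)|\le B$, and have no complex root of modulus below $1/B$. Then there is a dyadic polynomial $V_1=\lambda\omega_{r_0}\xi^{r_0}E$ such that*

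- *$\lambda\in[1/4,1/2]$ and $\|V_1-\lambda\omega_{r_0}\xi^{r_0}\|_*\le1/16$;*
- *$E(0)=1$, $\deg E<4sb$, and $G^{2s}$ divides $E$ in $\mathbb R[\xi]$.*

*Proof.* For large $b$ we have $N\ge k/3$ and $10s\le4sb\le r_0\le N/4$. Apply Lemma B.4 to $(G/G(0))^{2s}$, with $\ell=h=2sb$ and $a=|G(0)|$. This gives $E$, and $a^{4sb}E\in\mathbb Z[\xi]$.

The integer $Z=a^{4sb}L(r_0,4sb)$ is at most $2^{4sb(5b+4)}$. Choose $i$ so that $\lambda=2^{-i}Z\in(1/4,1/2]$. Then $i\le4sb(5b+4)+2\le\lfloor r_0/4\rfloor$. By Lemma B.3,
$$v_{r_0+j}=2^{-i}\cdot a^{4sb}E_j\cdot\frac{L(r_0,4sb)\,\omega_{r_0}}{\omega_{r_0+j}}\in2^{-i}\mathbb Z,$$
so $V_1$ is dyadic.

For $r<2r_0$ we have $\omega_r/\omega_{r+1}\le4r_0/N\le12/B^3$. Therefore $|v_{r_0+j}|\le(96/B^2)^j$, and these bounds sum over $j\ge1$ to at most $1/16$. ∎

### B.4 Proof of Theorem 4.4

**Parameters.** Let $\xi_t=\xi(d_t)\in[\delta,1]$. Put $c_1=\delta/100$, and choose $0<c_2\le c_1/4$ with $(9/c_2)^{4c_2}\le2^{c_1/8}$. Set
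$$h=\lfloor c_1N\rfloor,\qquad r_1=r_0+h,\qquad D=\lfloor c_2N/s\rfloor,\qquad\ell=4sD.$$
By taking $C$ large, we make $b/T$, and hence $b$ and $N$, as large as needed in terms of $\delta$. In particular,
$$T\le b\le D/2,\qquad Ts\le h,\qquad sD\ge c_2N/2,\qquad r_0\le c_1N,\qquad r_1+\ell\le3c_1N.$$
It follows that
$$\omega_r/\omega_{r+1}\le6c_1\qquad\text{for }r<r_1+\ell.\tag{4}$$
We write $\|P\|_1$ for the sum of the absolute values of the ordinary coefficients of $P$.

**Step 1: two small polynomials.** Consider the polynomials of degree below $D$ with coefficients in $\{0,\dots,2^b-1\}$. Separately, consider those of degree below $b$ with coefficients in $\{0,\dots,2^D-1\}$. Each family has $2^{Db}$ members, and evaluation at $\xi_1,\dots,\xi_T$ maps it into $[0,4^D]^T$.

Cut each side of this box into $\lceil2^{Db/T}\rceil-1$ equal intervals. In each family, two members land in the same cell. Take their difference and divide by the largest possible power of $\xi$. This yields $P_1,P_2\in\mathbb Z[\xi]$ with nonzero constant terms, $\|P_i\|_1\le4^D$, and
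$$|P_i(\xi_t)|\le(8/\delta)^D2^{-Db/T}\le\varepsilon:=2^{-Db/(2T)}.\tag{5}$$

The coefficients of $P_1$ are at most $B-1$ in absolute value. So $P_1$ has no root of modulus below $1/B$, because its constant term dominates there. Also $\deg P_2<b$. By Gauss's lemma, the primitive greatest common divisor $G$ of $P_1$ and $P_2$ satisfies the hypotheses of Lemma B.5. Let $V_1=\lambda\omega_{r_0}\xi^{r_0}E$ be the resulting polynomial.

**Step 2: a real correction.** Apply Lemma B.4 to $\prod_t(1-\xi/\xi_t)^s$, with root bound $\delta$ and the present $h$. We obtain a multiple $1+\xi^hJ$ with $\deg J<Ts$. Put $Y=\lambda\omega_{r_0}EJ$. Then
$$V_1+\xi^{r_1}Y=V_1(1+\xi^hJ)\tag{6}$$
vanishes to order at least $s$ at every $\xi_t$. Moreover, $G^{2s}$ divides $Y$, and $\deg Y\le5sb\le\ell$. By (4) and the coefficient bound of Lemma B.4,
$$\|\xi^{r_1}Y\|_*\le\|V_1\|_*\sum_{j\ge h}(48c_1/\delta)^j\le2^{1-h}\le\tfrac1{32}.\tag{7}$$

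**Step 3: rounding.** The greatest common divisor of $P_1^{2s}$ and $P_2^{2s}$ is $G^{2s}$. So there are real polynomials $A_1,A_2$ with
$$Y=A_1P_1^{2s}+A_2P_2^{2s}.$$
After reducing $A_1$ modulo $P_2^{2s}$ and adjusting $A_2$, both summands have degree at most $\ell$. Define
$$\theta=2^{-\lfloor r_1/4\rfloor}L(r_1,\ell)\,\omega_{r_1}.$$
The choice of $c_2$ gives $4^\ell L(r_1,\ell)\le(36N/\ell)^\ell\le2^{c_1N/8}$. Hence
$$4^\ell\theta\le\omega_{r_1}/32.\tag{8}$$

Round each coefficient of $A_1$ and $A_2$ to a nearest multiple of $\theta$. This replaces $Y$ by a polynomial $\widetilde Y\in\theta\,\mathbb Z[\xi]$ of degree at most $\ell$, where
$$\widetilde Y-Y=\theta\,(R_1P_1^{2s}+R_2P_2^{2s}),\qquad\deg R_i\le\ell,\qquad\|R_i\|_1\le2^{\ell-1}.\tag{9}$$
Set $V=V_1+\xi^{r_1}\widetilde Y$. It is dyadic by Lemma B.3.

Since $\|P_i^{2s}\|_1\le2^\ell$, equations (4), (8) and (9) give $\|\xi^{r_1}(\widetilde Y-Y)\|_*\le1/32$. With (7) and Lemma B.5, this shows $\|V-\lambda\omega_{r_0}\xi^{r_0}\|_*\le1/8$. Lemma B.2 now provides a junta $f$.

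**Step 4: the signal.** Fix $t$. Let $\|P\|_{(t)}$ be the sum of the absolute Taylor coefficients of $P$ at $\xi_t$. This norm is submultiplicative and is at most $2^{\deg P}\|P\|_1$. In particular, $\|P_i\|_{(t)}\le8^D$, and (8) gives $\|\theta\xi^{r_1}R_i\|_{(t)}\le4^N/2$.

Expand $P_i^{2s}$ binomially in $P_i(\xi_t)$ and $P_i-P_i(\xi_t)$. Only terms with fewer than $s$ factors of the second kind affect orders below $s$. By (5), these terms have total norm at most $4^s8^{sD}\varepsilon^s\le2^N\varepsilon^s$.

By (6) and (9), the Taylor coefficients of $V$ of order below $s$ are therefore at most $8^N\varepsilon^s$ in absolute value. Lemma B.2 gives
$$\Gamma_s(f,d_t)\le2^{5N}\varepsilon^s\le2^{5N-c_2Nb/(4T)}\le2^{-c_2Nb/(8T)}.$$
Since $N\ge k/3$ and $b\ge\frac18\log(k/s)$, this is the required bound.

Finally, $q(d_t)\ge\delta$ and $r_0\le\delta N/100$. By Chebyshev's inequality, the binomial probability in Lemma B.2 is at least $1/2$. So the mean of $f$ lies in $[1/16,5/8]$. ∎

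### B.5 Proof of Corollary 4.5

For the upper bound, take $s=\lceil k/\Lambda\rceil$ in Theorem 4.2 and Lemma 4.1(a). Then $k/s\le\Lambda$ and $p^s\le p\max\{p,2^k\}$.

For the lower bound, we treat the three terms in turn.

- Lemma 4.1(b) with $s=0$ gives $\log M^*=\Omega(\log p)$.
- The indicator of a fixed $k$-bit pattern with $\lfloor k/2\rfloor$ ones has mean at most $2^{1-k}$ at every dosage. Tolerance $2^{2-k}$ cannot distinguish it from zero, so $M^*\ge2^{k-2}$.
- Let $C'$ be a large constant. If $\Lambda\le2^{C'T}$, the third term is $O(k)$. Otherwise take $s=\lceil k/\sqrt\Lambda\rceil$, so that $k/s\ge\sqrt\Lambda/2\ge2^{CT}$. By Theorem 4.4, the first quantity in Lemma 4.1(b) is $\Lambda^{\Omega(k/T)}$. The second is at least $\frac12p^{s/6}\ge\frac122^{k\sqrt\Lambda/6}\ge\Lambda^{\Omega(k)}$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

Put $j=\lfloor k/4\rfloor$, $k'=\lfloor k/2\rfloor$, $s=\lceil\sqrt k\rceil$ and $\delta=2^{-5A}$. Call a dosage *moderate* if it lies in $[\delta,1-\delta]$. Suppose that $T<c_A\log k$ with $c_A$ small. Theorem 4.4 gives a nonconstant $g$ on $k'$ bits with
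$$\Gamma_s(g,d_t)\le\tfrac142^{-k}p^{-A}$$
at every moderate dosage of the design.

Let $\chi(x)$ indicate that the first $j$ bits are one and the next $j$ are zero. Let $f=\chi\cdot g(x_I)$, with $I$ drawn from the other $p-2j$ coordinates.

At a dosage that is not moderate, answer queries as if $y=0$. The error is at most $2\delta^j\le p^{-A}$. At a moderate dosage, take as reference label $\chi(x)$ times an independent bit with mean $\mathbb Eg$. The true answer differs from this reference by $\mathbb E[\chi h\,(g(x_I)-\mathbb Eg)]$, and $|\chi h|\le2$.

The proof of Lemma 4.1(b) now applies with $\chi h$, $k'$ and $p-2j$ in place of $h$, $k$ and $p$. Both quantities in its bound exceed $p^A$ for large $p$, a contradiction. ∎

### C.2 Proof of Theorem 5.2

Choose a power of two $m$ and an integer $m'\ge2$ such that $[(m'-1)/m,(m'+1)/m]$ lies in the given interval. In (2), replace $2-4z$ by $m'-mz$ and increase $\nu$ by $\log m$. The proof of Theorem 4.2 applies with $a=3\cdot2^{\nu+T-1}m^T$ and gives the stated bound.

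On $[0,1]$ we have $|\Delta_S'|=|\sum_{i\notin S}\Delta_{S\cup\{i\}}|\le k2^k$. Rounding the dosages to $O(k+\frac kT\log\frac ks)$ digits therefore at most halves the lower bound on $\max_t|\Delta_S(d_t)|$. ∎

### C.3 Proof of Theorem 5.3

Let $z_t=\frac14+\frac{2t-1}{4T}$, $W(d)=\prod_{t=1}^T(d-z_t)$ and $m=40T$. At the two points $z_t\pm\frac1{8T}$, the polynomial $W$ has opposite signs and absolute value at least
$$(8T)^{-T}(t-1)!\,(T-t)!\ge100^{-T}.$$

The function $\prod_{t\le T}(x_t-z_t)$ on $\{0,1\}^m$ has mean $W(d)$ and takes values in $[-1,1]$. Choose $g:\{0,1\}^m\to\{-1,1\}$ whose sum on each Hamming layer is within $1$ of the sum of this function. For $d\in[1/4,3/4]$,
$$|\mathbb E_dg-W(d)|\le(m+1)(3/4)^m<100^{-T}.$$
So $\mathbb E_dg$ has a root $d_t$ within $1/(8T)$ of each $z_t$. These roots are at least $1/(4T)$ apart.

Let $1-2f$ be the product of $\lfloor k/m\rfloor$ copies of $g$ on disjoint blocks. At each $d_t$, the junta $f$ has mean $1/2$, and $\beta_S=0$ whenever $S$ is nonempty and misses a block. Apply Lemma 4.1(b) with $\gamma=0$ and $s=\lfloor k/m\rfloor-1$. ∎

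### C.4 Proof of Theorem 5.4

For a nonconstant junta, $F(0)\in\{0,1\}$ and $F(1/2)\in(0,1)$. So $F'$ is a nonzero integer polynomial. By (3), a dosage that hides all main effects is a root of $F'$, and hence is algebraic.

Conversely, let $d_1,\dots,d_T$ be algebraic. The numbers $\xi(d_t)$ are algebraic and nonzero, so some $G\in\mathbb Z[\xi]$ with $G(0)\ne0$ vanishes at all of them. This $G$ satisfies the hypotheses of Lemma B.5 once $b$ is large enough, which holds whenever $1\le s\le ck$ for a small $c=c(G)$.

The resulting $V_1$ vanishes to order at least $2s$ at every $\xi(d_t)$. Lemma B.2 applied to $V_1$ gives a nonconstant $k$-junta with $\Gamma_s(f,d_t)=0$ for all $t$. The case $\lfloor ck\rfloor=0$ is trivial. ∎
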